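\documentclass[journal]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,cite}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\mon}{mon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}

\begin{document}

\title{A Lower Bound for the Nonsmooth LaSalle-Yoshizawa Corollaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this note, a limit is established on how far the nonsmooth LaSalle-Yoshizawa corollaries of Fischer, Kamalapurkar and Dixon can be reversed. Autonomous conewise linear Filippov systems with rational data are constructed in one fixed, large dimension. All are stable and obey the same $L^2$ bound on an output $x_1$. Nevertheless, it is $\Sigma^1_1$-complete to decide whether such a system has a $C^1$ time-varying Lyapunov function whose derivative is at most $-x_1^2$. For one of the systems such functions exist, but the gradient of each exceeds every computable function of time infinitely often.
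\end{abstract}

\section{Introduction}

For Lipschitz systems, little is lost by proving convergence with the LaSalle-Yoshizawa Theorem. Uniform stability and a uniform integral bound on the output yield a continuous time-varying Lyapunov function, by formulas going back to Persidskii (see \cite{Kellett}) and Willems \cite{Willems}. For Filippov systems, two versions of the theorem were given in \cite{FKD}. The first, called here the \emph{trajectory corollary}, assumes a decrease condition along one solution. The second, the \emph{pointwise corollary}, assumes it at every state and covers all solutions at once. It is remarked in \cite{FKD} that the second condition may be out of reach when the first is not. Less conservative pointwise tests followed in \cite{KRPTD,KDT}. However, these works do not determine which systems can pass such a test.

For asymptotic stability, the converse theorem of \cite{CLS} answers that question. For mere stability without Lipschitz continuity, the classical definition must be strengthened before a continuous Lyapunov function can be obtained \cite{KV,BR}. These two papers are the closest earlier work (see \cite{MS} for barrier functions). Their strengthened condition postulates a sequence of invariant open sets in space-time, so it too asks for an infinite object to be found. A related characterization of time-invariant Lyapunov functions uses transfinite prolongations \cite{AS}.

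In this note, the search for an infinite object is shown to be unavoidable. The systems considered are autonomous and conewise linear, with rational data and a fixed, large dimension. The trajectory corollary applies to each of their solutions, with a function that depends on the solution. Whether the pointwise corollary certifies the same output is $\Sigma^1_1$-hard, and it remains so for every sound relaxation of the test that uses a continuous function. Hence no $\varepsilon$--$\delta$ condition on solutions, in the sense of Remark~\ref{rem:pi}, describes the scope of the corollary. Moreover, one of the systems passes the test although no computable function does.

Stability itself is known to be undecidable for several classes of systems \cite{BBKT,Korda,SLL}. Those lower bounds are at the level of the halting problem. Reachability for piecewise constant derivative systems attains hyperarithmetical levels that grow with the dimension \cite{Bournez}. The bound proved here lies above all of these levels, and it holds for systems whose stability and output convergence are known in advance.

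\section{Preliminaries}

Consider the autonomous system
\begin{equation}
\dot x=f(x),\qquad x\in\R^n. \label{sys}
\end{equation}
A solution is a locally absolutely continuous function with $\dot x\in K[f](x)$ almost everywhere (a.e.), where $K[f]$ is the Filippov regularization \cite{Filippov}. The Euclidean, maximum and sum norms are written $\|\cdot\|$, $|\cdot|$ and $|\cdot|_1$, and $\dist$ refers to the maximum norm.

\begin{defn}\textbf{(Rational Conewise Linear System)}
The map $f$ is rational conewise linear if finitely many rational hyperplanes through the origin cut $\R^n$ into open cones, on each of which $f(x)=Ax$ for a rational matrix $A$. Then $K[f](x)$ is the convex hull of the vectors $Ax$ over the cones whose closures contain $x$.
\end{defn}

Let $\mathcal D$ be a domain containing the origin. Both corollaries in \cite{FKD} use a locally Lipschitz, regular function $V$ on $\mathcal D\times[0,\infty)$, continuously differentiable in $x$, such that
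\begin{equation}
W_1(x)\le V(x,t)\le W_2(x) \label{bounds}
\end{equation}
with $W_1,W_2$ continuous and positive definite. Given a continuous $W\ge0$, the trajectory corollary assumes
\begin{equation}
\tfrac{d}{dt}V(x(t),t)\le-W(x(t))\quad\text{a.e.} \label{traj}
\end{equation}
along a given solution. The pointwise corollary assumes
\begin{equation}
\dot{\tilde V}(x,t)\le-W(x)\quad\forall x\in\mathcal D,\ t\ge0, \label{point}
\end{equation}
where $\dot{\tilde V}$ is the set-valued derivative of \cite{SP}. For $V\in C^1$, it equals $\partial_tV+\nabla_xV\cdot K[f](x)$. Both conclude that $W(x(t))\to0$ for suitable initial states.\footnote{The uniform continuity of $x(t)$ used in \cite{FKD} requires control of $f$ that is uniform in $t$. This is automatic for the autonomous systems studied here.}

\begin{defn}\textbf{(Storage Function)}
A continuous $V:\mathcal D\times[0,\infty)\to[0,\infty)$ is a storage function for $W$ if every solution that stays in $\mathcal D$ on $[t_0,t]$ satisfies
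\begin{equation}
V(x(t),t)+\int_{t_0}^tW(x(\tau))\,d\tau\le V(x(t_0),t_0). \label{stor}
\end{equation}
\end{defn}

By the chain rule \cite{SP}, every $V$ admitted by the pointwise corollary is a storage function. The same is true for the tests in \cite{KRPTD,KDT}.

\begin{defn}\textbf{(Modulus)}
Let $B\subset\mathcal D$ be a closed ball centered at the origin. A map $\mu:\N\to\N$ is a modulus of $V$ on $B$ if $|V(x,j)-V(x',j)|\le2^{-j}$ whenever $j\in\N$, $x,x'\in B$ and $\|x-x'\|\le2^{-\mu(j)}$.
\end{defn}

Every continuous $V$ has a modulus, and every computable $V$ has a computable one.

\begin{defn}\textbf{(The Classes $\Sigma^1_1$ and $\Pi^1_1$)} \cite{Rogers}
A statement is arithmetical if it is built from decidable relations using quantifiers over integers. A set is $\Sigma^1_1$ if it is defined by an arithmetical statement preceded by ``there is a function $\N\to\N$ such that''. Complements of $\Sigma^1_1$ sets are $\Pi^1_1$. Sets in both classes, and functions with such graphs, are hyperarithmetical. Hardness and completeness refer to computable many-one reductions.
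\end{defn}

A tree is a nonempty set of finite sequences of natural numbers that is closed under taking initial segments. A branch is an infinite sequence all of whose finite initial segments are in the tree. The Turing jump of $\mu$ is the halting problem for programs with oracle $\mu$. Two classical results are used.

\begin{lem}\label{lem:kleene}\textbf{\emph{(Kleene)}} \cite[Ch.~16]{Rogers}
For each $\Sigma^1_1$ set $A\subset\N$ there are uniformly decidable trees $T_i$ such that $i\in A$ if and only if $T_i$ has a branch. No $\Sigma^1_1$-hard set is $\Pi^1_1$. Some decidable tree has a branch but no hyperarithmetical branch. Every function computable from the Turing jump of a hyperarithmetical function is hyperarithmetical.
\end{lem}

\begin{lem}\label{lem:mrdp}\textbf{\emph{(Universal Polynomial)}} \cite{Mat}
There is an integer polynomial $P(e,\nu_0,\dots,\nu_N)$ with the following property. From a program enumerating a subset of $\N$, one can compute $e\in\N$ such that $\nu_0$ belongs to the subset if and only if $P(e,\nu_0,\dots,\nu_N)=0$ for some $\nu_1,\dots,\nu_N\in\N$.
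\end{lem}

\section{Main Result}

The systems of interest satisfy, along all solutions and for all $t\ge t_0$,
\begin{equation}
\|x(t)\|^2+\int_{t_0}^tx_1(\tau)^2\,d\tau\le C\|x(t_0)\|^2. \label{est}
\end{equation}
The following lemma shows that this estimate suffices for the trajectory corollary, and that in the Lipschitz case one function serves all solutions.

\begin{lem}\label{lem:one}
Suppose that $\|f(x)\|\le L\|x\|$ and that (\ref{est}) holds. Let $W=x_1^2$.
\begin{enumerate}
\item[(i)] For each solution there is a $V\in C^1$ satisfying (\ref{bounds}) and (\ref{traj}), where $W_1$ and $W_2$ are multiples of $\|x\|^2$ that depend only on $C$ and $L$.
\item[(ii)] If $f$ is $L$-Lipschitz, there is a storage function with $\|x\|^2\le V\le C\|x\|^2$ such that $V(\cdot,t)$ has Lipschitz constant at most $2(C+t)\exp(2Lt)$ on the unit ball.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
(i) For the zero solution take $V=\|x\|^2$. Any other solution never vanishes. Let $R(t)=\sup_{\tau\ge t}\|x(\tau)\|^2$ and
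\[
\psi(t)=\int_t^{t+1}R(\tau)\,d\tau+\int_t^\infty x_1(\tau)^2\,d\tau .
\]
Since $R$ is continuous and nonincreasing, $\psi\in C^1$ and $\dot\psi\le-x_1^2$. Furthermore, $\|x(t)\|^2/\psi(t)$ lies in $I=[1/(2C),\exp(2L)]$. Extend $\psi$ to a positive $C^1$ function on $[0,\infty)$. Choose a smooth $\chi$, equal to $1$ on $I$, with $\chi(\rho)/\rho$ between two positive constants for $\rho>0$. Then $V=\psi(t)\chi(\|x\|^2/\psi(t))$ satisfies (\ref{bounds}) and equals $\psi$ along the solution.

(ii) Let $\phi$ be the solution with $\phi(t)=x$, and put
\[
V(x,t)=\min_{0\le t_0\le t}\Big\{C\|\phi(t_0)\|^2-\int_{t_0}^t\phi_1(\tau)^2\,d\tau\Big\}.
\]
This function is continuous. The lower bound is (\ref{est}), and the upper bound comes from $t_0=t$. Inequality (\ref{stor}) holds because the range of $t_0$ grows with $t$. Gronwall's inequality gives the Lipschitz constant.
\end{IEEEproof}

Part (ii) fails as soon as discontinuities are allowed. The next example is a two-mode instance of the phenomenon in \cite{KV,BR}.

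\begin{exmp}\label{ex}
On $\R^2$, let $f(x)=(x_1,0)$ if $0<x_1<x_2$, and $f(x)=(x_2,-x_1)$ otherwise. Solutions cannot leave the positive $x_2$-axis, since $\dot x_1>0$ on its left and $\dot x_1=x_1$ on its right. The solution from $(\varepsilon,\rho)$, $0<\varepsilon<\rho$, moves to $(\rho,\rho)$, rotates clockwise, and stops at $(0,\sqrt2\rho)$. The remaining nonconstant solutions only rotate and stop. Hence (\ref{est}) holds with $C=2+\frac12+4\pi$.

Suppose that a storage function for $W=0$ satisfies (\ref{bounds}), and let $V_\infty(\rho)=\lim_{t\to\infty}V((0,\rho),t)$. For small $\rho$, $V((\varepsilon,\rho),t)\ge V_\infty(\sqrt2\rho)$. Letting $\varepsilon\to0$ and then $t\to\infty$ gives $V_\infty(\rho)\ge V_\infty(\sqrt2\rho)$. Therefore $W_2(0,2^{-j/2}\rho)\ge W_1(0,\rho)>0$ for all $j$, a contradiction.
\end{exmp}

In the example, a point that stops the solutions is of no use to a continuous $V$, because it is reached in finite time. The main construction arranges infinitely many such points according to a tree. A variable $\theta\in[0,1]$ can increase within certain intervals and is returned from $1$ to $0$ at a cost. A storage function exists exactly when the intervals, each taken without its left endpoint, fail to cover $(0,1]$.

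Three auxiliary lemmas prepare the proof. The first turns decrease along solutions into a pointwise inequality, using the inflation and mollification technique of \cite{CLS}.

\begin{lem}\label{lem:smooth}\textbf{\emph{(Smoothing)}}
Let $G:\R^m\rightrightarrows\R^m\times[0,1]$ be upper semicontinuous with nonempty compact convex values, and equal to $\{0\}$ outside a bounded set. Let $U\ge0$ be continuous with compact support, and suppose that $U(y)+p$ is nonincreasing along all solutions of
\begin{equation}
(\dot y,\dot p)\in G(y). \label{inc}
\end{equation}
Then there is a bounded smooth $\hat U:\R^m\times[0,\infty)\to[0,\infty)$, independent of $y$ outside a fixed ball, such that
\begin{equation}
\partial_t\hat U+\nabla_y\hat U\cdot q+\eta\le0\quad\forall(q,\eta)\in G(y). \label{hj}
\end{equation}
\end{lem}
\begin{IEEEproof}
Fix $j\in\N$. For $0<\varepsilon<1$, let $G_\varepsilon(y)=\co\bigcup_{\|y'-y\|\le\varepsilon}G(y')$. For $-1\le t\le j+2$, define
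\[
U_\varepsilon(y,t)=\sup\{U(y(\tau))+p(\tau)\},
\]
where $0\le\tau\le j+2-t$ and $(y(\cdot),p(\cdot))$ ranges over the solutions for $G_\varepsilon$ that start at $(y,0)$. Then $U_\varepsilon\ge U$, and $U_\varepsilon$ vanishes outside a ball independent of $j$ and $\varepsilon$. Compactness of solution sets makes $U_\varepsilon$ upper semicontinuous.

Moreover, $U_\varepsilon\to U$ uniformly as $\varepsilon\to0$. Otherwise, $U+p$ would increase by a fixed amount along approximate solutions with $\varepsilon\to0$, bounded initial states and bounded durations. A subsequence would converge to a solution of (\ref{inc}) \cite[\S7]{Filippov} along which $U+p$ increases.

Let $(q,\eta)\in G(y_0)$ and $\|y-y_0\|<\varepsilon/2$. Motion from $y$ with constant velocity $(q,\eta)$ is a solution for $G_\varepsilon$ during any time $\delta$ with $\delta\|q\|<\varepsilon/2$. Hence, if $t+\delta\le j+2$,
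\[
U_\varepsilon(y+\delta q,t+\delta)+\delta\eta\le U_\varepsilon(y,t).
\]
Convolve in $(y,t)$ with a nonnegative mollifier of radius less than $\varepsilon/2$, divide by $\delta$, and let $\delta\to0$. The mollified function satisfies (\ref{hj}) on $\R^m\times[0,j+1]$. For small $\varepsilon$ it is within $2^{-j-2}$ of $U$. Add $2^{-j}$ and call the result $\hat U_j$. Then
\[
\hat U_{j+1}\le U+\tfrac58\,2^{-j}\le U+\tfrac34\,2^{-j}\le\hat U_j .
\]
Let $\chi$ be smooth and nondecreasing on $[0,1]$, equal to $0$ near $0$ and to $1$ near $1$. For $t\in[j,j+1]$, set $\hat U=\hat U_j+\chi(t-j)(\hat U_{j+1}-\hat U_j)$. The term containing $\chi'$ is nonpositive, so (\ref{hj}) holds.
\end{IEEEproof}

Now let $T$ be a decidable tree. For a binary word $\sigma$, let $[a_\sigma,b_\sigma]$ be the dyadic interval of numbers that have a binary expansion beginning with $0.\sigma$. Let $\#\sigma$ be the integer whose binary digits are a $1$ followed by $\sigma$ reversed. Call $\sigma$ a \emph{gap word} if, for some $j\ge1$,
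\[
\sigma=0^{i_1}1\cdots0^{i_j}1\quad\text{and}\quad(\lfloor i_1/2\rfloor,\dots,\lfloor i_j/2\rfloor)\notin T.
\]
By Lemma~\ref{lem:mrdp}, compute $e$ such that $\sigma$ is a gap word if and only if $P(e,\#\sigma,\nu_1,\dots,\nu_N)=0$ is solvable.\footnote{The coding of trees is modeled on Hurewicz's theorem about uncountable compact sets \cite[\S27]{Kechris}. Evaluating a Diophantine polynomial by matrix products is a standard device; see, e.g., \cite{BHHKP}.}

Let $\mon(\nu)$ be the vector of all monomials in $\nu=(\nu_0,\dots,\nu_N)$ of degree at most $\deg P$, with the constant monomial in position $0$. Let $\ell$ be the integer linear form with $\ell(\mon(\nu))=P(e,\nu)$. Each of the substitutions
\[
\nu_0\mapsto2\nu_0+i\ \ (i=0,1),\qquad\nu_j\mapsto\nu_j+1\ \ (1\le j\le N)
\]
acts on $\mon(\nu)$ by a nonnegative integer matrix $M$. Fix a rational $\lambda>0$ such that all row sums of the matrices $\lambda M$ are at most $1$.

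To each substitution associate an affine map $S$ of the variable $\gamma=(a,b,z)$, where $a,b$ are scalars and $z$ has the length of $\mon(\nu)$. It sends $z$ to $\lambda Mz$. For the first two substitutions it sends $(a,b)$ to $((a+i)/2,(b+i)/2)$, and for the others it fixes $(a,b)$. These maps preserve the unit cube and are nonexpansive in the maximum norm.

Let $\Gamma$ consist of $\gamma_0=(0,1,\mon(1,0,\dots,0))$ and all its images under compositions of these maps. By induction, every point of $\Gamma$ has the form
\begin{equation}
(a_\sigma,b_\sigma,\kappa\mon(\nu)),\qquad\kappa>0,\quad\nu_0=\#\sigma, \label{gamma}
\end{equation}
and every choice of $\sigma$ and $\nu_1,\dots,\nu_N\in\N$ occurs.

On the cube $X=[0,1]^d$ of pairs $(\theta,\gamma)$, the following \emph{transitions} are allowed:
\begin{itemize}
\item a \emph{guess} $(\theta,\gamma)\to(\theta,S\gamma)$, for each map $S$;
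\item an \emph{advance} $(\theta,a,b,z)\to(\theta',\gamma_0)$, provided that
\[
\ell(z)=0,\qquad a\le\theta\le\theta'\le\min\{b,\,2\theta,\,\theta+z_0\};
\]
\item the \emph{reset} $(1,\gamma_0)\to(0,\gamma_0)$.
\end{itemize}
They form $N+4$ nonempty rational polytopes in $X\times X$. A \emph{ranking function} is a bounded $\Psi:X\to[0,\infty)$ that does not increase under any transition and drops by at least $1$ under the reset.

\begin{lem}\label{lem:rank}\textbf{\emph{(Ranking Functions)}}
The indicator of $\{\theta>0\}$ is a ranking function. If $T$ has a branch, there is a continuous ranking function.
\end{lem}
\begin{IEEEproof}
The first claim follows from the constraint $\theta'\le2\theta$.

Let $(\beta_j)$ be a branch and let $\xi_1,\xi_2,\dots$ be independent fair bits. Let $\Phi$ be the distribution function of the number in $(0,1]$ with binary digits
\[
0^{2\beta_1+\xi_1}\,1\,0^{2\beta_2+\xi_2}\,1\cdots .
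\]
Different bit sequences give different numbers, so $\Phi$ is continuous, with $\Phi(0)=0$ and $\Phi(1)=1$. None of these expansions begins with a gap word. Hence $\Phi$ is constant on $[a_\sigma,b_\sigma]$ for every gap word $\sigma$.

Let $\omega(\delta)=\sup_\theta\{\Phi(\theta+\delta)-\Phi(\theta)\}$, which is continuous and nondecreasing with $\omega(0)=0$. Let $\Lambda-1$ be the sum of the absolute values of the coefficients of $\ell$. Define
\[
\Psi(\theta,\gamma)=\Phi(\theta)+2\omega\big(\Lambda\dist(\gamma,\Gamma)\big).
\]
A guess does not increase $\dist(\gamma,\Gamma)$, and the reset lowers $\Psi$ by $1$.

Consider an advance from $(\theta,\gamma)$, $\gamma=(a,b,z)$, and a point (\ref{gamma}) of $\Gamma$ at distance $\delta$ from $\gamma$. If $P(e,\nu)=0$, then $\sigma$ is a gap word and $\theta,\theta'\in[a_\sigma-\delta,b_\sigma+\delta]$. If $P(e,\nu)\ne0$, then by integrality and $\ell(z)=0$,
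\[
\kappa\le|\ell(\kappa\mon(\nu)-z)|\le(\Lambda-1)\delta,
\]
so $\theta'-\theta\le z_0\le\kappa+\delta\le\Lambda\delta$. In both cases $\Phi(\theta')\le\Phi(\theta)+2\omega(\Lambda\delta)$. Taking the infimum over $\Gamma$ gives $\Psi(\theta',\gamma_0)\le\Psi(\theta,\gamma)$.
\end{IEEEproof}

The transitions are next realized as sliding motions, with two registers that are updated alternately as in \cite{Branicky}. Let $\zeta=(u,v,s)\in\R^{2d+1}$ and $Z=X\times X\times[0,1]$. A \emph{move} consists of a polytope $Z_i\subset Z$ on which it is enabled, a constant velocity $q_i$ for $\zeta$, and a cost $\eta_i$. The moves, numbered $i=1,\dots,k$, are:
\begin{enumerate}
\item wait, enabled on $Z$;
\item change one coordinate of $v$ at rate $1$ or $-1$, enabled when $s=0$;
\item raise $s$ at rate $1$, enabled when $(u,v)$ is in a given transition polytope (one move for each polytope);
\item change one coordinate of $u$ at rate $1$ or $-1$, enabled when $s=1$;
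\item lower $s$ at rate $1$, enabled when $u=v$.
\end{enumerate}
The move of type 3 for the reset has cost $1$. All other costs are $0$.

Let $y=(\zeta,w)\in\R^m$, where $w\in\R^k$, and let $\mathbf e_i$ be the standard basis of $\R^k$. Define $(g,h):\R^m\to\R^m\times[0,1]$ as follows. If $|y|<2$ and $|w_i|>|w_j|$ for all $j\ne i$, then
\[
(g,h)=\begin{cases}
(q_i,-\sgn(w_i)\mathbf e_i,\eta_i),&\dist(\zeta,Z_i)<|w_i|,\\
(0,-\sgn(w_i)\mathbf e_i,0),&\text{otherwise.}
\end{cases}
\]
At all other points, $(g,h)=0$. This map is constant on the open cells of a rational hyperplane arrangement, which can be computed by Fourier--Motzkin elimination. Let $G(y)$ be the convex hull of its values on the cells whose closures contain $y$. Write $\bar y(u)=(u,u,0,0)$.

\begin{lem}\label{lem:real}\textbf{\emph{(Realization)}}
For this $G$, the inclusion (\ref{inc}) has the following properties.
\begin{enumerate}
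\item[(i)] A solution can rest at $\bar y(u)$, $u\in X$. For each transition $u\to u'$, a solution goes from $\bar y(u)$ to $\bar y(u')$ in time $2d+2$. For the reset, it has $\dot p=1$ on an interval of length $1$.
\item[(ii)] Along every solution, $p$ increases by at most $2k+1$.
\item[(iii)] If $T$ has a branch, the hypothesis of Lemma~\ref{lem:smooth} holds for some $U$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
If $\zeta\in Z_i$, averaging the values at $(\zeta,\pm\delta\mathbf e_i)$ for small $\delta>0$ shows that $(q_i,0,\eta_i)\in G(\zeta,0)$. Thus enabled moves can be followed on $w=0$. For (i), bring $v$ to $u'$, raise $s$ to $1$, bring $u$ to $u'$, lower $s$ to $0$, and wait for the remaining time.

Since $G=\{0\}$ outside the cube $|y|\le2$, every solution is constant or stays in that cube. Consider one that stays in it.

While $w\ne0$, write the velocity as a convex combination of values on adjacent cells, and let $\vartheta$ be the total weight of the cells inside the cube. Each such cell moves a nonzero coordinate of $w$ toward zero at unit rate. Hence, a.e.,
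\begin{equation}
\tfrac{d}{dt}|w|_1=-\vartheta,\qquad|\dot\zeta|\le\vartheta,\qquad\dot p\le\vartheta. \label{reach}
\end{equation}
In particular, $p$ gains at most $2k$ during this phase, and $w$ stays at zero once it is there.

While $w=0$, the vector $(\dot\zeta,\dot p)$ is a.e.\ a convex combination of $0$ and the vectors $(q_i,\eta_i)$ with $\zeta\in Z_i$. So either $(\zeta,p)$ is constant or $\zeta$ stays in $Z$. In the latter case, it is claimed that $U_0(\zeta)+p$ is nonincreasing for every ranking function $\Psi$, where
\[
U_0(\zeta)=(1-s)\Psi(u)+s\Psi(v).
\]

Note that $u$ is locally constant in time where $s<1$, and $v$ is locally constant where $s>0$. Let $J$ be the set of times at which $0<s<1$ and $u\ne v$. On a component of $J$, the pair $(u,v)$ is constant and only moves of types 1 and 3 are enabled. A move of type 3 changes $U_0+p$ at the rate $\Psi(v)-\Psi(u)+\eta_i\le0$. This proves the claim on the closure of the component.

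Apart from a possible first and last one, each component of $J$ takes $s$ from $0$ to $1$ and so lasts at least one time unit. The complement of $J$ is therefore a locally finite union of closed intervals. On such an interval, $u_*=(1-s)u+sv$ equals $u$ where $s<1$ and equals $v$ where $s>0$. Hence $u_*$ and $U_0=\Psi(u_*)$ are constant there. Also $\dot p=0$ a.e.\ there. Indeed, $\dot p>0$ requires $(u,v)$ to be the reset pair, so that $u\ne v$, $s\in\{0,1\}$ and $\dot s\ge\dot p>0$, whereas $\dot s=0$ a.e.\ on each level set of $s$. The claim follows.

The indicator in Lemma~\ref{lem:rank} now shows that $p$ gains at most $1$ while $w=0$, which proves (ii). For (iii), take $\Psi$ continuous, extend $U_0$ to a continuous nonnegative function on $\R^{2d+1}$, and set
\[
U(y)=|w|_1+\max\{U_0(\zeta'):|\zeta'-\zeta|\le|w|_1\}.
\]
By (\ref{reach}), while $w\ne0$ the balls in this maximum are nested and $|w|_1+p$ is nonincreasing. On $w=0$, $U=U_0$. Thus $U+p$ is nonincreasing. Multiplication by a continuous cutoff equal to $1$ on $|y|\le2$ gives compact support.
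\end{IEEEproof}

Finally, let $n=m+2$ and $x=(x_1,\xi,r)\in\R\times\R^m\times\R$, and define
\begin{equation}
f_T(x)=\begin{cases}
\big(-x_1+rh(\xi/r),\ rg(\xi/r),\ 0\big),&r>0,\\
(-x_1,0,0),&r\le0.
\end{cases} \label{fT}
\end{equation}
Lemmas~\ref{lem:smooth}--\ref{lem:real} lead to the following theorem.

\begin{thm}\label{thm}
There are constants $n$ and $C$, and an algorithm that converts a program deciding a tree $T$ into a rational conewise linear system $f_T$ on $\R^n$, such that:
\begin{enumerate}
\item[(a)] All solutions satisfy (\ref{est}), and a fixed polyhedral norm is nonincreasing along them. In particular, the trajectory corollary applies to each solution with $W=x_1^2$.
\item[(b)] If $T$ has a branch, there are $c>0$ and $V\in C^1(\R^n\times[0,\infty))$ such that, everywhere,
\[
\|x\|^2\le V(x,t)\le c\|x\|^2,\qquad\dot{\tilde V}(x,t)\le-x_1^2.
\]
\item[(c)] Suppose that, on some domain containing the origin, $V$ is a storage function for a continuous $W\ge0$ that is positive wherever $x_1\ne0$. Then $T$ has a branch. Moreover, for every modulus $\mu$ of $V$, some branch is computable from the Turing jump of $\mu$.
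\end{enumerate}
\end{thm}
\begin{IEEEproof}
The map (\ref{fT}) is rational conewise linear, and $d,k,m,n$ depend only on $P$. For $r\le0$, $K[f_T](x)=\{(-x_1,0,0)\}$. For $r>0$ and $y=\xi/r$,
\[
K[f_T](x)=\{(-x_1+r\eta,\ rq,\ 0):(q,\eta)\in G(y)\}.
\]
Thus $r$ is constant. The solutions with $r>0$ are exactly those obtained from solutions of (\ref{inc}) by setting $\xi=ry$ and $\dot x_1=-x_1+r\dot p$.

(a) The case $r\le0$ is immediate. For $r>0$, the bound $0\le\dot p\le1$ gives
\[
\tfrac{d}{dt}x_1^2\le-x_1^2+r^2\dot p^2\le-x_1^2+r^2\dot p .
\]
Also, $\xi$ is constant or satisfies $|\xi|\le2r$ throughout. By Lemma~\ref{lem:real}(ii), (\ref{est}) holds with $C=2k+4m+2$. Since $|x_1|$ cannot increase while it exceeds $r$, the norm $\max\{|x_1|,|\xi|/2,|r|\}$ is nonincreasing. The last assertion is Lemma~\ref{lem:one}(i).

(b) Take $\hat U$ from Lemmas~\ref{lem:real}(iii) and \ref{lem:smooth}. Let $E\ge0$ be smooth, compactly supported, and equal to $5m-\|y\|^2$ near the cube $|y|\le2$. Put $V=\|x\|^2$ for $r\le0$, and
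\[
V=\|x\|^2+r^2\big(E(\xi/r)+\hat U(\xi/r,t)\big)\quad\text{for }r>0.
\]
The quadratic bounds hold because $E+\hat U$ is bounded and nonnegative. Its $y$-gradient is supported in a fixed ball, so all first derivatives of the added term are $O(r)$ as $r\downarrow0$, locally uniformly in $t$. Hence $V\in C^1$.

For $r\le0$, the derivative of $V$ along the system is $-2x_1^2$. For $r>0$, either $y$ lies in the cube, near which $V=x_1^2+r^2(1+5m+\hat U)$, or $G(y)=\{0\}$. In both cases, by (\ref{hj}), each element of $\dot{\tilde V}$ has the form
\begin{multline*}
2x_1(-x_1+r\eta)+r^2(\partial_t\hat U+\nabla_y\hat U\cdot q)\\
\le-x_1^2+r^2(\eta^2-\eta)\le-x_1^2 .
\end{multline*}

(c) Let $\mu$ be a modulus on a ball $B$. Fix $r\in(0,\frac12]$ so small that $B$ contains the compact, forward invariant set
\[
Q=\{(x_1,\xi,r):0\le x_1\le r,\ |\xi|\le2r\}.
\]
A path in $Q$ is built from pieces of solutions separated by small jumps. Round $j$ starts at an integer time $t_j$ with $y=\bar y(\theta_j,\gamma_0)$, where $\theta_j\in[0,1)$ is rational. Initially $t_1=0$, $\theta_1=0$ and $x_1=0$. The round has three steps.
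\begin{enumerate}
\item Replace $\theta_j$, in both registers, by
\[
\theta_j^+=\min\{1,\theta_j+2^{-\mu(t_j)}\}.
\]
This jump has length at most $\sqrt2\,r\,2^{-\mu(t_j)}$, so it raises $V$ by at most $2^{-t_j}$.
\item If $\theta_j^+\in[a_\sigma,b_\sigma]$ for some gap word of length at most $j$, choose such a word with $b_\sigma$ largest, and follow a solution to $\bar y(b_\sigma,\gamma_0)$.
\item If now $\theta=1$, perform the reset. In any case, wait one time unit.
\end{enumerate}

To carry out Step 2, search for a zero $\nu$ of $P(e,\cdot)$ with $\nu_0=\#\sigma$. A sequence of guesses produces the corresponding point (\ref{gamma}), after which an advance replaces $\theta$ by $\min\{b_\sigma,2\theta,\theta+\kappa\}$. Since $\theta_j^+>0$, finitely many repetitions reach $b_\sigma$. By Lemma~\ref{lem:real}(i), a solution performs these transitions in a known integer time. The sequence $(t_j,\theta_j)$ is therefore computable from $\mu$.

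The jumps raise $V$ by at most $2$ in total. During a reset, $\dot x_1=r-x_1$ for one time unit, and $x_1\ge r/3$ during the second half of that unit. By (\ref{stor}), each reset lowers $V$ by at least
\[
\tfrac12\min\{W(x):x\in Q,\ x_1\ge r/3\}>0 .
\]
Since $V\ge0$, there are only finitely many resets. So from some index $j_0$ on, $\theta_j<\theta_j^+\le\theta_{j+1}$, and $\theta_j$ increases strictly to a limit $\theta^*\in(0,1]$.

Suppose that $\theta^*\in(a_\sigma,b_\sigma]$ for a gap word $\sigma$. For large $j$, the word $\sigma$ is eligible in Step 2, and then $\theta_{j+1}\ge b_\sigma\ge\theta^*$. This contradicts strict increase.

Write the binary expansion of $\theta^*$ that has infinitely many ones as $0^{i_1}1\,0^{i_2}1\cdots$. Each of its prefixes $\sigma$ satisfies $\theta^*\in(a_\sigma,b_\sigma]$, so none is a gap word. Hence $(\lfloor i_j/2\rfloor)_{j\ge1}$ is a branch of $T$. The digits are determined by asking, for dyadic rationals $a$, whether $\theta_j>a$ for some $j\ge j_0$. The Turing jump of $\mu$ answers these questions.
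\end{IEEEproof}

Part (b) supplies a global $C^1$ function, while part (c) assumes only a local continuous one. The lower bound therefore applies to every test that lies between the two.

\begin{cor}\label{cor:complete}
Let $\mathcal A$ be the set of rational conewise linear systems on $\R^n$, with $n$ as in Theorem~\ref{thm}, that admit a function $V$ as in part (b). Then $\mathcal A$ is $\Sigma^1_1$-complete. Every set of such systems that contains $\mathcal A$, and whose members all satisfy the hypothesis of part (c), is $\Sigma^1_1$-hard and hence not $\Pi^1_1$.
\end{cor}
\begin{IEEEproof}
By Theorem~\ref{thm}, $f_T$ belongs to any of these sets if and only if $T$ has a branch. Lemma~\ref{lem:kleene} gives hardness.

For membership in $\Sigma^1_1$, encode the values of $V$ and its first derivatives at rational points by one function $\N\to\N$. These data come from a $C^1$ function exactly when they are uniformly continuous and satisfy the first-order Taylor estimate uniformly on bounded sets. That is an arithmetical condition. By continuity and convexity, the inequalities in (b) need only be checked at rational points off the switching hyperplanes, which is also arithmetical.
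\end{IEEEproof}

\begin{rem}\label{rem:pi}
Call a property an $\varepsilon$--$\delta$ condition on solutions if it is obtained from an arithmetical statement by quantifying arbitrarily over rational numbers and universally over functions, such as solutions or disturbances. Uniform stability, convergence of an output and the estimate (\ref{est}) are examples. Every such property is $\Pi^1_1$ \cite[Ch.~16]{Rogers}. By Corollary~\ref{cor:complete}, none is equivalent to the applicability of the pointwise corollary with $W=x_1^2$, or of its refinements in \cite{KRPTD,KDT}.
\end{rem}

The next corollary should be compared with the exponential bound in Lemma~\ref{lem:one}(ii).

\begin{cor}\label{cor:growth}
There is a rational conewise linear system to which the pointwise corollary applies globally, with $W=x_1^2$ and $V\in C^1$, and which has the following property. Let $V$ be any storage function as in Theorem~\ref{thm}(c), let $B\subset\mathcal D$ be a closed ball centered at the origin, and let $F:\N\to\N$ be computable, or merely hyperarithmetical. Then the Lipschitz constant of $V(\cdot,j)$ on $B$ exceeds $F(j)$ for infinitely many $j$. No such $V$ is computable.
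\end{cor}
\begin{IEEEproof}
Take $f_T$ for a decidable tree that has a branch but no hyperarithmetical branch. Theorem~\ref{thm}(b) applies. By Theorem~\ref{thm}(c) and Lemma~\ref{lem:kleene}, no storage function of the stated kind has a hyperarithmetical modulus. In particular, none is computable. If the Lipschitz constant were at most $F(j)$ for all large $j$, then $j+F(j)$, altered at finitely many places, would be a hyperarithmetical modulus.
\end{IEEEproof}

For $f_T$, a norm certifies stability, and the whole difficulty lies in the semidefinite term. One additional state transfers the difficulty to the case $W=0$.

\begin{cor}\label{cor:zero}
For uniformly stable rational conewise linear systems on $\R^{n+1}$, it is $\Sigma^1_1$-hard to decide whether, near the origin, some continuous $V$ satisfies (\ref{bounds}) and is nonincreasing along all solutions.
\end{cor}
\begin{IEEEproof}
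Append to (\ref{fT}) the equation $\dot x_{n+1}=rh(\xi/r)$, with right-hand side zero for $r\le0$. By Lemma~\ref{lem:real}(ii), $x_{n+1}$ is nondecreasing and gains at most $(2k+1)|r|$. So the origin is uniformly stable.

Suppose that $T$ has a branch. Let $Y=r\hat U(\xi/r,t)$ for $r>0$ and $Y=0$ otherwise. The function $\max\{x_{n+1}+Y,-x_{n+1}\}$ is continuous, at least $|x_{n+1}|$, and nonincreasing along solutions by (\ref{hj}). Adding its square to the function in Theorem~\ref{thm}(b) gives the required $V$.

Conversely, let $V$ be given, with a modulus on a ball $B$ of radius $2\rho$. Let $c_0>0$ be the minimum of $W_1$ on $B\cap\{x_{n+1}=\rho\}$. Run the rounds in the proof of Theorem~\ref{thm}(c) from $x_{n+1}=0$. Take $r$ so small and $t_1$ so large that $Q\times[0,\rho]\subset B$ and $W_2(x(t_1))+2^{1-t_1}<c_0$. Then $V<c_0$ as long as $x_{n+1}\le\rho$. The jumps do not affect $x_{n+1}$, so it never reaches $\rho$. Each reset adds $r$ to $x_{n+1}$, so there are finitely many resets. The rest of that proof produces a branch, and Lemma~\ref{lem:kleene} applies.
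\end{IEEEproof}

\begin{rem}
By Corollary~\ref{cor:zero}, the strengthened stability notion of \cite{BR} is not equivalent to any $\varepsilon$--$\delta$ condition on solutions, even for systems with finitely many rational linear modes.
\end{rem}

\section{Conclusion}

In this note, the gap between the two corollaries of \cite{FKD} is measured for rational conewise linear systems. The estimate (\ref{est}) gives each solution its own Lyapunov function. In one fixed dimension, the existence of a single $C^1$ function for all solutions is $\Sigma^1_1$-complete, and the gradient of such a function may admit no computable bound in time. The dimension comes from a universal polynomial and is not optimized, and the solutions of the systems $f_T$ are not unique. Example~\ref{ex} shows that a gap is already present in the plane with forward unique solutions. Whether the completeness result holds in low dimension or under forward uniqueness is not settled here.

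\end{document}
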